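\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pall}{\mathcal{P}(\Omega)}
\newcommand{\Ok}{\mathcal{O}_{k,c_0}(\Omega)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Rates for Individual Parameters\\ in Gaussian Mixtures of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

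\begin{document}
\maketitle

\begin{abstract}
We study how fast each parameter of an over-specified Gaussian mixture of experts can be estimated, when the gating is covariate-free and the mean and variance functions are linear in their parameters. To each parameter we attach a rational number $\gamma\in[0,1]$, defined by approximate sum-of-squares identities among the features. For general features and $k$ fitted experts, we prove upper and lower bounds on the rate whose exponents both tend to $\gamma/4$ as $k$ grows. For a large class of experts, including all polynomial regressions with unknown noise levels, we remove every restriction on the number and weights of the fitted experts. The model is then usually not identifiable. Nevertheless each regression coefficient has local minimax rate $n^{-\gamma/4}$, and the nonparametric maximum likelihood estimator attains it, up to logarithmic factors. For monomial features, the exponent of a regression coefficient is a gambler's ruin probability. In particular, with polynomial experts of degree $p$, a coefficient of degree $j$ has rate $n^{-j/(4p)}$.
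\end{abstract}

\noindent\textbf{Keywords:} Mixture of experts, over-specification, nonparametric maximum likelihood, optimal transport, sums of squares.

\section{Introduction}

A Gaussian mixture of experts \citep{Jacobs} describes a response $Y$ by several normal regression models, each with its own mean function and variance function of a covariate $X$. The true number of experts is seldom known, and it is common to fit too many. Surplus experts cost little in density estimation. They do slow down parameter estimation, and some parameters suffer far more than others. This paper asks which ones, and by how much.

Without covariates, strongly identifiable mixtures have the pointwise rate $n^{-1/4}$ \citep{Chen,Nguyen13}; uniform rates are slower \citep{HK,WY}. Location-scale Gaussian mixtures are not strongly identifiable, because spreading the mean imitates increasing the variance. \citet{HN} expressed their rate through the order $\bar r$ of a polynomial system, and \citet{MH} refined the loss function. Recently \citet{ZZ} proved that $\bar r=2(k-k_0+1)$ for $k_0$ true and $k$ fitted components, using a zero count of \citet{KMV}.

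The starting point of our work is \citet{HYJ}, who showed that with covariates the rates depend on algebraic relations between the mean and variance functions. They obtained the rate $n^{-1/4}$ for what they call algebraically independent experts, and analyzed nine dependent examples one at a time. In those examples that are linear in the parameters, each coordinate is assigned either $n^{-1/4}$ or a rate of the location-scale mixture. Later work covers strongly identifiable regression mixtures \citep{Do} and affine experts with softmax gates \citep{NNH}.

To our knowledge two basic questions have remained open. First, there is no rule that produces the rate of a given parameter from the expert functions. Second, these results fix the number of fitted experts, so they do not say what can still be learned under heavy over-specification. The second question is delicate when variances are unknown, since general mixing measures are then not identifiable. The theory of the nonparametric maximum likelihood estimator (NPMLE) for regression mixtures in \citet{JG} assumes a common noise level.

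\subsection{Setting}
We work with the Gaussian mixture of experts with covariate-free gating functions (GMCF) of \citet{HYJ}. The expert functions are linear in their parameters:
\[
h_1(x,\theta_1)=\theta_1^\top\phi(x),\qquad h_2^2(x,\theta_2)=\theta_2^\top\psi(x),
\]
where the features $\phi(x)\in\R^{q_1}$ and $\psi(x)\in\R^{q_2}$ may be nonlinear in $x$. Let $f(y\,|\,\mu,v)$ be the normal density with mean $\mu$ and variance $v$. A probability measure $G$ on the parameters $\theta=(\theta_1,\theta_2)$ defines
\[
p_G(x,y)=\int f\big(y\,|\,\theta_1^\top\phi(x),\theta_2^\top\psi(x)\big)\,dG(\theta),
\]
a density with respect to the product of the law $P_X$ of $X$ and Lebesgue measure. We observe $n$ independent pairs $(X_i,Y_i)$. The true mixing measure $G_0$ has $k_0$ atoms.

\subsection{Transportation distance along a contrast}
A \emph{contrast} is a nonzero linear functional $\theta\mapsto\lambda^\top\theta_\iota$. It is a \emph{mean contrast} if $\iota=1$ and a \emph{variance contrast} if $\iota=2$. Examples are a single coefficient and the prediction of an expert at a fixed $x$. We let $W_\lambda(G,G')$ be the second-order Wasserstein distance between the laws of $\lambda^\top\theta_\iota$ under $G$ and $G'$. Rates for $W_\lambda$ over a class $\Gc$ of mixing measures are governed by the modulus
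\[
\Mc_\lambda(\delta;\Gc)=\sup\big\{W_\lambda^2(G,G_0):\ G\in\Gc,\ h(p_G,p_{G_0})\le\delta\big\},
\]
where $h$ is the Hellinger distance. A modulus of order $\delta^{e}$ corresponds to the rate $n^{-e/4}$.

\subsection{Main contribution}
We attach to each contrast a \emph{sum-of-squares exponent} $\gamma(\lambda)\in[0,1]$. It depends only on the identities satisfied by the features, and not on $G_0$ or on the number of experts.
\begin{itemize}
\item \textbf{Arbitrarily many experts.} For mean contrasts, the modulus over \emph{all} mixing measures has exact order $\delta^{\gamma(\lambda)}$ (Theorem~\ref{thm:all}). This requires a condition on $G_0$, which holds automatically for polynomial means with constant or general polynomial variances. It yields sharp polynomial rates for the NPMLE.
\item \textbf{A fixed number of experts.} For general features, and for both mean and variance contrasts, the exponent of the modulus lies between two explicit bounds that tend to $\gamma(\lambda)$ as $k\to\infty$ (Theorem~\ref{thm:fixed}).
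\item \textbf{Monomial features.} We compute every exponent (Theorem~\ref{thm:mono}). Every rational number in $[0,1]$ occurs, so the two types of behavior seen in earlier examples are the ends of a whole range. The computation also corrects two inverse bounds behind claims in \citet{HYJ}; see Examples~\ref{ex:quad} and~\ref{ex:var}.
\end{itemize}

\textbf{Organization.} Section~\ref{sec:back} sets up the problem and defines $\gamma(\lambda)$. Sections~\ref{sec:all}, \ref{sec:fixed} and~\ref{sec:mono} state the three theorems. The first two are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} discusses what remains open. The other proofs are in the Appendices.

\textbf{Notation.} We write $q=q_1+q_2$ and $h^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2$. The Euclidean norm of a vector or tensor is $|\cdot|$, the norm of $L^2(P_X)$ is $\|\cdot\|$, and $\preceq$ is the semidefinite order. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the model, on $G_0$, on $\lambda$ and on fixed indices. They never depend on $G$, $\delta$ or $n$. We set $s_+=\max(s,0)$ and $0^0=1$.

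\section{Background}\label{sec:back}

\subsection{Problem setup}
\paragraph{Standing assumptions:} The features are bounded on a set carrying $P_X$. The coordinates of $\phi$ are linearly independent in $L^2(P_X)$, and so are those of $\psi$; their spans are $\Uc$ and $\Vc$. We identify $\theta$ with the pair
\[
(a,v)=(\theta_1^\top\phi,\ \theta_2^\top\psi)\in\Uc\times\Vc,
\]
and write $\lambda(a,v)=\lambda^\top\theta_\iota$. The parameter space $\Omega\subset\R^q$ is compact, and $v$ is bounded below by a positive constant, uniformly over $\Omega$. The atoms $(a_i^0,v_i^0)$ of $G_0$ are interior points of $\Omega$ and have weights $\pi_i^0>0$.

Functions that agree $P_X$-almost surely are identified. Polynomials of bounded degree in the features form a finite-dimensional space. We use without comment that all norms on it, including $\|\cdot\|$ and the essential supremum, are equivalent.

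\paragraph{Maximum likelihood estimation (MLE):} Let $\Pall$ be the set of all probability measures on $\Omega$. Let $\Ok$ consist of those with at most $k$ atoms, each of weight at least $c_0$, where $0<c_0\le\min_i\pi_i^0$. For a class $\Gc$ containing $G_0$, the MLE $\widehat G_n$ is any maximizer of $\sum_i\log p_G(X_i,Y_i)$ over $\Gc$. The choice $\Gc=\Pall$ gives the NPMLE. Both upper and lower bounds will be stated over the same neighborhood,
\[
\Gc_n=\{G\in\Gc:\ h(p_G,p_{G_0})\le n^{-1/2}\}.
\]

\subsection{The sum-of-squares exponent}
Suppose that a true expert is split into several, whose mean and variance functions deviate from it by a random pair $(A,B)$. If the first four conditional moments of $Y$ are unchanged, then
\[
\E(A^2+B)=0,\qquad \E(A^4+6A^2B+3B^2)=0 .
\]
The next definition records what approximate versions of these identities say about the second-moment matrices $S$ and $T$ of the coefficients of $A$ and $B$.

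\begin{definition}\label{def:adm}
Let $\delta\in(0,1]$ and $K\ge1$. Let $S\in\R^{q_1\times q_1}$ and $T\in\R^{q_2\times q_2}$ be positive semidefinite, and put $u=S^{1/2}\phi$ and $w=T^{1/2}\psi$. The pair $(S,T)$ is \emph{$(\delta,K)$-admissible} if $\tr S\le K$, $\tr T\le K$, and:
\begin{itemize}
\item[(A.1)] there is $b\in\Vc$ with $\big\||u|^2-b\big\|\le K\delta$;
\item[(A.2)] there are multilinear forms $\Gamma_3,\Gamma_4$ with constant coefficients and norm at most $K$ such that
\[
\big\||w|^2-\Gamma_3(u,u,w)-\Gamma_4(u,u,u,u)\big\|\le K\delta .
\]
\end{itemize}
Let $\omega_\lambda(\delta,K)$ be the maximum over such pairs of $\lambda^\top S\lambda$ for a mean contrast, and of $\lambda^\top T\lambda$ for a variance contrast.
\end{definition}

\begin{proposition}\label{prop:gamma}
There is a rational number $\gamma(\lambda)\in[0,1]$ such that $\omega_\lambda(\delta,K)\asymp\delta^{\gamma(\lambda)}$ for every fixed $K$.
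\end{proposition}

The proof is in Appendix~\ref{app:gamma}. We call $\gamma(\lambda)$ the \emph{sum-of-squares exponent}. For a mean contrast one may take $T=0$, and what remains is a semidefinite program: maximize $\lambda^\top S\lambda$ subject to the sum of squares $\phi^\top S\phi$ being close to $\Vc$. Fractional exponents of this kind are familiar from the error bounds of \citet{Sturm} for linear matrix inequalities.

\subsection{From density estimation to parameter estimation}
Put $\varepsilon_n=\{(\log n)^{q+1}/n\}^{1/2}$. The following standard reduction is proved in Appendix~\ref{app:density}.

\begin{proposition}\label{prop:rates}
Let $G_0\in\Gc\subset\Pall$, and let $n$ be sufficiently large.
\begin{itemize}
\item[(a)] For a constant $C$ that does not depend on $\Gc$,
\[
\sup_{G\in\Gc_n}\Prob_G\Big(W_\lambda^2(\widehat G_n,G)>4\Mc_\lambda(C\varepsilon_n;\Gc)\Big)\le C/n .
\]
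\item[(b)] Every estimator $\overline G_n$ satisfies $\sup_{G\in\Gc_n}\E_GW_\lambda(\overline G_n,G)\gtrsim\Mc_\lambda(n^{-1/2};\Gc)^{1/2}$.
\end{itemize}
\end{proposition}

\section{Arbitrarily many experts}\label{sec:all}

When $G$ is unrestricted, $p_G=p_{G_0}$ does not force $G$ to be near $G_0$. A true atom can be smeared a fixed distance along the intercept and the variance. Expansions around the true atoms are therefore unavailable. We instead tell the true experts apart by their formal growth as $x\to\infty$, even though the covariates are bounded.

Let $\R((1/t))$ be the field of formal Laurent series with finitely many positive powers of $t$. The degree of a series is its highest power.

\begin{definition}\label{def:sep}
The measure $G_0$ is \emph{separated at infinity} if the algebra generated by $1$ and the features has an injective homomorphism into $\R((1/t))$ with the following property. For all $i,j$, the function $(a_i^0-a_j^0)^2$ either belongs to $\Vc$ or has larger degree than every element of $\Vc$.
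\end{definition}

\begin{proposition}\label{prop:sep}
Suppose that $X$ has a Lebesgue density on $\R^d$ and that the features are polynomials. Let $D$ be the largest total degree in $\Vc$. If each $(a_i^0-a_j^0)^2$ belongs to $\Vc$ or has total degree above $D$, then $G_0$ is separated at infinity. In particular, \emph{every} $G_0$ is separated at infinity if $\Vc$ consists of the constants, or of all polynomials of degree at most $D$.
\end{proposition}

The proof is in Appendix~\ref{app:sep}. Our main result is the following.

\begin{theorem}\label{thm:all}
Assume that $k_0=1$ or that $G_0$ is separated at infinity. Let $\lambda$ be a mean contrast and $\gamma=\gamma(\lambda)$. Then
\begin{equation}\label{eq:main}
\Mc_\lambda(\delta;\Pall)\asymp\delta^{\gamma},\qquad 0<\delta\le1 .
\end{equation}
Consequently, for large $n$:
\begin{itemize}
\item[(a)] (Convergence rate of MLE) There is a constant $C$ such that, for every class $\Gc$ containing $G_0$,
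\[
\sup_{G\in\Gc_n}\Prob_G\Big(W_\lambda(\widehat G_n,G)>C\big\{(\log n)^{q+1}/n\big\}^{\gamma/4}\Big)\le C/n .
\]
\item[(b)] (Minimax lower bound) For $\Gc=\Pall$,
\[
\inf_{\overline G_n}\ \sup_{G\in\Gc_n}\E_GW_\lambda(\overline G_n,G)\gtrsim n^{-\gamma/4}.
\]
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:proofall}.

The constant in part (a) is the same for every number of fitted experts, finite or infinite, and the weights need no lower bound. Since \eqref{eq:main} is deterministic, it also converts any Hellinger contraction rate for a posterior on $\Pall$ into a rate for each coefficient.

By weak compactness, \eqref{eq:main} settles identifiability as well. The equality $p_G=p_{G_0}$ determines the law of $\lambda^\top\theta_1$ if and only if $\gamma(\lambda)>0$. Thus every mean contrast that is identifiable at $G_0$ can be estimated at a polynomial rate.

\section{A fixed number of experts}\label{sec:fixed}

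We now take the class $\Ok$, which \citet{HYJ} use for algebraically dependent experts. Here variance contrasts can be treated too. Separation at infinity is replaced by ordinary identifiability:
\begin{itemize}
\item[(I)] The pairs $(a_i^0(X),v_i^0(X))$, $1\le i\le k_0$, are almost surely distinct, and $G_0$ is the only element of $\Ok$ with density $p_{G_0}$.
\end{itemize}
Distinct normal densities are linearly independent. Hence (I) holds for all $G_0$ and $k$ whenever nonzero elements of $\Uc$ and $\Vc$ vanish only on null sets. Analytic features of a covariate with a density on a connected open set are an example.

\begin{theorem}\label{thm:fixed}
Assume (I) and let $m=k-k_0+1\ge2$. Let $\lambda$ be a mean contrast ($\iota=1$) or a variance contrast ($\iota=2$), and let $\gamma=\gamma(\lambda)$. Constants may depend on $k$ and $c_0$.
\begin{itemize}
\item[(a)] (Convergence rate of MLE) With $e=\gamma+\iota(1-\gamma)/m$,
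\[
\Mc_\lambda(\delta;\Ok)\lesssim\delta^{e}.
\]
Hence the MLE over $\Ok$ has rate $\{(\log n)^{q+1}/n\}^{e/4}$, uniformly over $\Gc_n$.
\item[(b)] (Minimax lower bound) Let $L\ge2$ be an integer with $m\ge(2L)^q$, and let $c_0$ be sufficiently small. With $e'=\gamma+(\iota-\gamma)/L$,
\[
\Mc_\lambda(\delta;\Ok)\gtrsim\delta^{e'}.
\]
Hence the minimax risk over $\Gc_n$ is at least of order $n^{-e'/4}$.
\item[(c)] (Polynomial regression) Suppose that $X$ has a Lebesgue density, $\phi$ is polynomial, $\Vc$ consists of the constants, and $\iota=1$. Then (b) holds as soon as $m\ge C_1L$, where $C_1$ depends only on $\phi$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:prooffixed}.

Parts (a) and (b) show that $\gamma(\lambda)$ is the largest exponent that is valid for all $k$ and $c_0$. Conditional moments beyond the fourth therefore give no improvement that survives heavy over-specification. In the setting of (c), the improvement is of exact order $(1-\gamma)/m$ for large $m$.

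At the two ends, part (a) gives familiar rates. For $\gamma=1$ it gives $n^{-1/4}$. For $\gamma=0$ it gives the location-scale rates $n^{-1/(4m)}$ and $n^{-1/(2m)}$.

\section{Monomial expert functions}\label{sec:mono}

In this section $X$ has a Lebesgue density on $\R^d$, and
\[
\phi=(x^\alpha)_{\alpha\in\Ac},\qquad\psi=(x^\beta)_{\beta\in\Bc}
\]
for finite sets $\Ac,\Bc$ of multi-indices. Let $\gamma_\alpha$ be the exponent of the coefficient of $x^\alpha$ in the mean, and $\gamma'_\beta$ that of the coefficient of $x^\beta$ in the variance.

Consider a gambler whose fortune is a point $\alpha\in\Ac$. She wins if $2\alpha\in\Bc$. Otherwise she must place a fair bet: she chooses two distinct points of $\Ac$ with midpoint $\alpha$, and moves to each with probability $1/2$. She is ruined if no bet is available.

\begin{theorem}\label{thm:mono}
The exponent $\gamma_\alpha$ is the smallest probability of ruin that the gambler can achieve from $\alpha$. More precisely, the exponents are the unique solution in $[0,1]$ of the following system, in which $\alpha_i\in\Ac$, $\beta_i\in\Bc$, and an empty minimum is $+\infty$:
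\begin{align}
\gamma_\alpha&=0\ \text{ if }2\alpha\in\Bc,\qquad
\gamma_\alpha=\min\bigg\{1,\ \min_{\substack{\alpha_1+\alpha_2=2\alpha\\ \alpha_1\ne\alpha_2}}\frac{\gamma_{\alpha_1}+\gamma_{\alpha_2}}2\bigg\}\ \text{ otherwise},\label{eq:bell1}\\
\gamma'_\beta&=\min\bigg\{1,\ \min_{\substack{\beta_1+\beta_2=2\beta\\ \beta_1\ne\beta_2}}\frac{\gamma'_{\beta_1}+\gamma'_{\beta_2}}2,\
\min_{\alpha_1+\alpha_2+\beta_1=2\beta}\frac{\gamma_{\alpha_1}+\gamma_{\alpha_2}+\gamma'_{\beta_1}}2,\notag\\
&\hspace{16em}\min_{\alpha_1+\dots+\alpha_4=2\beta}\frac{\gamma_{\alpha_1}+\dots+\gamma_{\alpha_4}}2\bigg\}.\label{eq:bell2}
\end{align}
The exponent of any contrast is the smallest exponent among the coefficients it involves.
\end{theorem}

The proof is in Appendix~\ref{app:mono}. Lattice midpoints also govern the sums of squares studied by \citet{Reznick}, and the game is a gambling problem in the sense of \citet{DS}. Solving the system for the experts in Theorems 2--4 and 7--9 of \citet{HYJ} gives only the values $0$ and $1$. Fractions appear as soon as the mean is quadratic.

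\begin{example}[Polynomial experts]\label{ex:poly}
Let the mean be a general polynomial of degree $p$ in $d$ variables. Let the variance be a general polynomial of degree $D$, with $s=\lfloor D/2\rfloor<p$. A mean coefficient of total degree $j$ has exponent
\[
\gamma=\frac{(j-s)_+}{p-s}.
\]
Indeed, this function of $\alpha$ is convex, it vanishes exactly when $2\alpha\in\Bc$, and it equals $1$ when $j=p$. For $s<j<p$ it equals its average over the bet that changes one positive entry of $\alpha$ by $\pm1$. So it solves \eqref{eq:bell1}.

By Proposition~\ref{prop:sep}, Theorem~\ref{thm:all} applies to every $G_0$. With constant variances the sharp rate is $n^{-j/(4p)}$. For cubic experts, the coefficients of $x$, $x^2$ and $x^3$ have rates $n^{-1/12}$, $n^{-1/6}$ and $n^{-1/4}$.
\end{example}

\begin{example}[Choice of features]
Let $0\in\Ac$ and $\Bc=\{0\}$. By \eqref{eq:bell1}, all coefficients other than the intercept keep the rate $n^{-1/4}$ if and only if no nonconstant feature has its square among the features. Dropping $x^2$ from a cubic thus improves the rate of the slope from $n^{-1/12}$ to $n^{-1/4}$. In the other direction, $\Ac=\{0,1,2,4,\dots,2^j\}$ gives $\gamma_\alpha=\alpha/2^j$, so an exponent can be exponentially small in the number of features.
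\end{example}

\begin{example}[Two surplus experts]\label{ex:quad}
A remark after Theorem 2 of \citet{HYJ} assigns the rate $n^{-1/4}$ to all non-intercept coefficients of a polynomial mean with constant variance. The inequality $W_\lambda^2\lesssim h$ needed for that argument already fails for the slope of a quadratic with $k=k_0+2$. Put $g=\epsilon-\epsilon^2x^2$ and split one true expert by
\[
A=\begin{cases}g\pm2\epsilon^{3/2}x&\text{with probability $1/4$ each},\\ -g&\text{with probability $1/2$},\end{cases}
\qquad B=-\epsilon^2 .
\]
Then $\E A=0$, $\E(A^2+B)=\epsilon^4x^4$ and $\E(A^3+3AB)=6\epsilon^3x^2g$. By \eqref{eq:taylor} and Lemma~\ref{lem:split} below, $h\lesssim\epsilon^4$ and $W_\lambda^2\gtrsim\epsilon^3$. For small $c_0$, no estimator of the slope beats $n^{-3/16}$ uniformly over $\Gc_n$.
\end{example}

\begin{example}[A variance coefficient]\label{ex:var}
Theorem 10 of \citet{HYJ} concerns $\Ac=\{0,2\}$ and $\Bc=\{0,1,2\}$. It assigns the rate $n^{-1/4}$ to the coefficient of $x$ in the variance. The system gives $(\gamma_0,\gamma_2)=(0,1)$ and $(\gamma'_0,\gamma'_1,\gamma'_2)=(0,\frac12,1)$. By Theorem~\ref{thm:fixed}(b), the inverse bound behind that claim fails for large $k$ and small $c_0$. The limiting local minimax rate of this coefficient is $n^{-1/8}$.
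\end{example}

\section{Proofs of key results}\label{sec:proofs}

By Proposition~\ref{prop:rates}, only the bounds on the modulus need proof. Define polynomials $H_l$ by
\[
\exp(as+bs^2/2)=\sum_{l\ge0}H_l(a,b)\,s^l/l! .
\]
Thus $H_2=a^2+b$ and $H_4=a^4+6a^2b+3b^2$, and $H_l(\mu,v)$ is the $l$th moment of $f(\cdot\,|\,\mu,v)$. We have the polynomial identities
\begin{equation}\label{eq:H}
H_l(a+c,b)=\sum_{r=0}^l\binom lr c^{l-r}H_r(a,b),\qquad H_l(ca,c^2b)=c^lH_l(a,b).
\end{equation}

Write $f_i=f(y\,|\,a_i^0(x),v_i^0(x))$, and let $\partial$ denote differentiation in the mean. Suppose that $(A,B)\in\Uc\times\Vc$ satisfies $\|A\|+\|B\|^{1/2}\le\epsilon$, where $\epsilon$ is below a small constant. Then, for each $l$ and $N$,
\begin{gather}
\big|\partial^lf(y\,|\,a_i^0+A,v_i^0+B)\big|\lesssim f_i^{3/4},\label{eq:env}\\
f(y\,|\,a_i^0+A,v_i^0+B)=\sum_{l<N}\frac{H_l(A,B)}{l!}\,\partial^lf_i+O\big(\epsilon^Nf_i^{3/4}\big).\label{eq:taylor}
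\end{gather}
The first bound follows from the form of the normal density. The second is Taylor's formula for $s\mapsto f(y\,|\,a_i^0+sA/\epsilon,\,v_i^0+s^2B/\epsilon^2)$ on $[0,\epsilon]$, combined with the heat equation $\partial f/\partial v=\frac12\partial^2f$.

All lower bounds use the following construction.

\begin{lemma}\label{lem:split}
Let $(A,B)$ be a random element of $\Uc\times\Vc$, bounded by a sufficiently small constant. Obtain $G$ from $G_0$ by spreading the mass of the first atom according to the law of $(a_1^0+A,v_1^0+B)$. Then $G\in\Pall$ and
\[
W_\lambda^2(G,G_0)\ge\pi_1^0\,\E\lambda(A,B)^2 .
\]
If moreover $|\E f(y\,|\,a_1^0+A,v_1^0+B)-f_1|\lesssim\delta f_1^{3/4}$, then $h(p_G,p_{G_0})\lesssim\delta$.
\end{lemma}

\begin{proof}
The first atom is interior, so $G\in\Pall$. Among the true values of the contrast, the closest to $\lambda(a_1^0+A,v_1^0+B)$ is $\lambda(a_1^0,v_1^0)$. This bounds the cost of any coupling from below. Finally, $p_{G_0}\ge\pi_1^0f_1$ gives $h^2\le\int(p_G-p_{G_0})^2/p_{G_0}\lesssim\delta^2\int f_1^{1/2}\lesssim\delta^2$.
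\end{proof}

The modulus is nondecreasing in $\delta$. For a lower bound it therefore suffices to treat small $\delta$ and to achieve $h\lesssim\delta$.

\subsection{Proof of Theorem~\ref{thm:all}}\label{sec:proofall}

The main step is to show that the conditional moments of $G$ and $G_0$ agree separately on certain parts of $\Omega$.

\begin{lemma}\label{lem:local}
Under the assumptions of Theorem~\ref{thm:all}, there is a finite Borel partition of $\Omega$ such that each of its sets $E$ has the following properties.
\begin{itemize}
\item[(a)] $E$ contains a true atom, and any two true atoms in $E$ satisfy $(a_i^0-a_j^0)^2\in\Vc$.
\item[(b)] For every $l\ge0$ and every $G\in\Pall$ with $h(p_G,p_{G_0})\le\delta$,
\[
\Big\|\int_EH_l(a,v)\,d(G-G_0)\Big\|\lesssim\delta .
\]
\end{itemize}
\end{lemma}

Testing against polynomials that vanish at the true atoms is a classical device in the method of moments \citep{Lindsay,WY}. We apply it to one Laurent coefficient of the mean function at a time, from the highest down.

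\subsubsection{Proof of Lemma~\ref{lem:local}}

\paragraph{Step 1 - Global moments:} We have $\int H_l(a,v)\,d(G-G_0)=\int y^l(p_G-p_{G_0})\,dy$ as functions of $x$. The conditional moments of $Y$ of order $2l$ are bounded uniformly in $x$ and $G$. Factoring $p_G-p_{G_0}$ as a difference of squares and applying the Cauchy--Schwarz inequality proves (b) for $E=\Omega$. This finishes the case $k_0=1$.

\paragraph{Step 2 - The induction:} Identify polynomials in the features with Laurent series, as in Definition~\ref{def:sep}. For a series $g$, let $[g]_j$ be the coefficient of $t^j$, and put $|g|_{>\nu}=\sum_{j>\nu}|[g]_j|$. Let $P$ and $D$ be the largest degrees in $\Uc$ and $\Vc$. Each coefficient of $a$ or $v$ is linear in $\theta$, and so is bounded on $\Omega$.

For an integer $\nu\le P$, a \emph{$\nu$-cell} is a Borel set $E\subset\Omega$ together with a Laurent polynomial $c=\sum_{\nu<j\le P}c_jt^j$, neither depending on $G$, such that:
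\begin{itemize}
\item[(i)] $E$ contains a true atom, and $\deg(a_i^0-c)\le\nu$ for all true atoms in $E$;
\item[(ii)] $\int_E|a-c|_{>\nu}^N\,dG\lesssim\delta$ for some fixed positive integer $N$;
\item[(iii)] $\big|\int_E[H_l(a,v)]_j\,d(G-G_0)\big|\lesssim\delta$ for each $l\ge0$ and each integer $j$.
\end{itemize}
By Step 1, $(\Omega,0)$ is a $P$-cell. We claim that if $2\nu>D$, then every $\nu$-cell can be partitioned into finitely many $(\nu-1)$-cells.

The claim implies the lemma. Indeed, iterating it gives a partition of $\Omega$ into $\nu$-cells with $2\nu\le D$. Two true atoms in such a cell have $\deg(a_i^0-a_j^0)^2\le D$, so (a) follows from Definition~\ref{def:sep}. The homomorphism is injective, so finitely many Laurent coefficients define a norm on the finite-dimensional span of $\{H_l(a,v):(a,v)\in\Omega\}$. Hence (iii) gives (b).

\paragraph{Step 3 - A degree count:} Fix a $\nu$-cell $(E,c)$ with $2\nu>D$, and write
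\[
\tilde a=t^{-\nu}(a-c)=a_++z+a_-,\qquad\tilde v=t^{-2\nu}v .
\]
Here $a_+$ collects the positive powers of $t$, $z\in\R$ is the constant term, and $a_-$ collects the negative powers. With $R=P-\nu$, we have $\deg a_+\le R$, $\deg a_-\le-1$ and $\deg\tilde v\le-1$. Put
\[
\rho=|a-c|_{>\nu}^{1/(2R+1)} .
\]
The polynomial $H_r(a_++a_-,\tilde v)$ is a combination of terms $a_+^{i}a_-^{i'}\tilde v^{i''}$ with $i+i'+2i''=r$. Such a term has degree at most $iR-(r-i)/2$. It can contribute to the coefficient of $t^j$ only if $i(2R+1)\ge r+2j$, and its contribution is $O(\rho^{i(2R+1)})$. Since $\rho$ is bounded,
\begin{equation}\label{eq:count}
\big|[H_r(a_++a_-,\tilde v)]_j\big|\lesssim\rho^{(r+2j)_+}.
\end{equation}

For a real polynomial $F(y)=\sum_lF_ly^l$, define its formal Gaussian expectation
\begin{equation}\label{eq:N}
\Nc F=\sum_lF_lH_l(\tilde a,\tilde v)=\sum_{r\ge0}\frac{F^{(r)}(z)}{r!}H_r(a_++a_-,\tilde v),
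\end{equation}
where the second equality comes from \eqref{eq:H}. By \eqref{eq:H} again, $\Nc F$ is a combination of the $H_l(a,v)$ whose coefficients are fixed Laurent polynomials. So (iii) gives, for each fixed $F$ and $j$,
\begin{equation}\label{eq:test}
\Big|\int_E[\Nc F]_j\,d(G-G_0)\Big|\lesssim\delta .
\end{equation}

\paragraph{Step 4 - Concentration of the next coefficient:} Let $z_1,\dots,z_J$ be the distinct values of $z$ at the true atoms in $E$. Put $\sigma=\min_\kappa|z-z_\kappa|$, and let $E_\kappa$ be the part of $E$ where the minimum is first attained at $\kappa$. At every true atom in $E$ we have $\sigma=\rho=0$.

Take $N'=2(2R+1)N$ and $F(y)=\prod_\kappa(y-z_\kappa)^{N'}$. On $E$ we have $F(z)\gtrsim\sigma^{N'}$ and $|F^{(r)}(z)|\lesssim\sigma^{(N'-r)_+}$. By \eqref{eq:count} and \eqref{eq:N} with $j=0$,
\[
[\Nc F]_0=F(z)+O\Big(\sum_{r=1}^{\deg F}\sigma^{(N'-r)_+}\rho^r\Big).
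\]
This vanishes at the true atoms in $E$. By Young's inequality, it is at least $C^{-1}\sigma^{N'}-C\rho^{N'}$ on $E$ for some constant $C$. Now \eqref{eq:test} and (ii) yield
\begin{equation}\label{eq:tail}
\int_E(\sigma+\rho)^{N'}\,dG\lesssim\delta+\int_E\rho^{N'}dG\lesssim\delta .
\end{equation}
On $E_\kappa$ we have $|a-c-z_\kappa t^\nu|_{>\nu-1}=\sigma+\rho^{2R+1}$. Hence $(E_\kappa,\,c+z_\kappa t^\nu)$ satisfies (i) and (ii) at level $\nu-1$.

\paragraph{Step 5 - Separation of the moments:} Fix $\kappa$, $l$ and $j$, and let $M=N'+2|j|$. By Hermite interpolation there is a polynomial $F$ such that $F(y)-y^l$ vanishes to order $M$ at $z_\kappa$, while $F$ vanishes to order $M$ at every other $z_{\kappa'}$. Apply \eqref{eq:count} and \eqref{eq:N} to $F(y)-y^l$ on $E_\kappa$, and to $F$ on the rest of $E$. On all of $E$ this gives
\[
\Big|[\Nc F]_j-\mathbf 1_{E_\kappa}[H_l(\tilde a,\tilde v)]_j\Big|
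\lesssim\sum_r\sigma^{(M-r)_+}\rho^{(r+2j)_+}\lesssim(\sigma+\rho)^{N'},
\]
because the sum is finite and $(M-r)_++(r+2j)_+\ge N'$. The right side has integral $O(\delta)$ under $G$ by \eqref{eq:tail}, and integral zero under $G_0$. Together with \eqref{eq:test}, we obtain
\[
\Big|\int_{E_\kappa}[H_l(\tilde a,\tilde v)]_j\,d(G-G_0)\Big|\lesssim\delta
\]
for each $l$ and $j$. By \eqref{eq:H}, $H_l(a,v)$ is a combination of the $H_r(\tilde a,\tilde v)$ with fixed Laurent polynomial coefficients. So $E_\kappa$ satisfies (iii), and the claim is proved. \qed

\subsubsection{Proof of the upper bound in \eqref{eq:main}}
Let $h(p_G,p_{G_0})\le\delta$. In each set $E$ of Lemma~\ref{lem:local}, choose a true atom, with mean function $a^E=(\theta_1^E)^\top\phi$. Since
\[
(a-a^E)^2+v=H_2(a,v)-2a^EH_1(a,v)+(a^E)^2,
\]
part (b) of the lemma shows that the integrals of this function over $E$ under $G$ and $G_0$ differ by $O(\delta)$. The integral under $G_0$ lies in $\Vc$ by part (a), and $\int_Ev\,dG$ also lies in $\Vc$. Hence $\int_E(a-a^E)^2\,dG$ is within $O(\delta)$ of $\Vc$. In other words, with
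\[
S=\int_E(\theta_1-\theta_1^E)(\theta_1-\theta_1^E)^\top dG,
\]
the pair $(S,0)$ is $(\delta,K)$-admissible for a constant $K$. Proposition~\ref{prop:gamma} gives $\lambda^\top S\lambda\lesssim\delta^\gamma$.

Thus the law of the contrast under $G$ can be transported to $\sum_EG(E)\,\delta_{\lambda^\top\theta_1^E}$ at squared cost $O(\delta^\gamma)$. The same statement applies to $G_0$. The two resulting discrete measures differ by $O(\delta)$ in total variation, by part (b) with $l=0$. The triangle inequality gives $W_\lambda^2(G,G_0)\lesssim\delta^\gamma+\delta\lesssim\delta^\gamma$.

\subsubsection{Proof of the lower bound in \eqref{eq:main}}
Choose a $(\delta,1)$-admissible pair with $\lambda^\top S\lambda\gtrsim\delta^\gamma$, and let $u$ and $b$ be as in (A.1). Both are bounded uniformly in $\delta$. Let $Z$ be a standard Brownian motion in $\R^{q_1}$, and let $\tau$ be the minimum of $1$ and its exit time from the unit ball. For a small constant $r>0$, put
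\[
A_s=r\,Z_s^\top u,\qquad B_s=-r^2s\,b,\qquad 0\le s\le\tau .
\]
For fixed $(x,y)$, It\^o's formula and the heat equation give
\[
\E f(y\,|\,a_1^0+A_\tau,v_1^0+B_\tau)-f_1
=\frac{r^2}2\big(|u|^2-b\big)\,\E\int_0^\tau\partial^2f(y\,|\,a_1^0+A_s,v_1^0+B_s)\,ds .
\]
By (A.1) and \eqref{eq:env}, this is $O(\delta f_1^{3/4})$. Also $\E Z_\tau Z_\tau^\top=(\E\tau)I$. Lemma~\ref{lem:split} therefore produces $G\in\Pall$ with $h(p_G,p_{G_0})\lesssim\delta$ and
\[
W_\lambda^2(G,G_0)\ge\pi_1^0r^2(\E\tau)\,\lambda^\top S\lambda\gtrsim\delta^\gamma .
\]
This completes the proof of Theorem~\ref{thm:all}. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sec:prooffixed}

We use the following rigidity result \citep[Theorem 2.2]{ZZ}, which rests on the bound of \citet{KMV} for the number of zeros of a combination of normal densities.
\begin{itemize}
\item[(R)] If a random vector $(A,B)\in\R^2$ takes at most $m$ values and $\E H_l(A,B)=0$ for $1\le l\le2m$, then $A=B=0$ almost surely.
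\end{itemize}

\subsubsection{Proof of part (a)}
Let $G\in\Ok$ satisfy $h(p_G,p_{G_0})\le\delta$. We may assume that $\delta$ is small. By compactness and (I), every atom of $G$ is then close to a true atom, and each true atom has between $1$ and $m$ atoms of $G$ close to it. Let $\bar\pi_i$ be the total weight of the $i$th group. Let $(A_i,B_i)$ be the deviation from $(a_i^0,v_i^0)$ of an atom drawn from that group according to its weights. Let $\epsilon$ be the largest value of $\|A_i\|+\|B_i\|^{1/2}$ over all atoms. It tends to $0$ with $\delta$, uniformly in $G$.

\paragraph{Step 1 - Local moments:} Put
\[
\Delta=\sum_i|\bar\pi_i-\pi_i^0|+\sum_i\sum_{l=1}^{2m}\|\E H_l(A_i,B_i)\| .
\]
In the group where $\epsilon$ is attained, the law of $(A_i/\epsilon,B_i/\epsilon^2)$ lies in a fixed compact set of laws with at most $m$ atoms, none of them the point mass at zero. Applying (R) at almost every $x$ shows that $\sum_{l=1}^{2m}\|\E H_l\|$ is positive on this set, and so bounded below. By \eqref{eq:H}, we get $\epsilon^{2m}\lesssim\Delta$.

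By \eqref{eq:taylor}, up to an error $O(\epsilon^{2m+1})$ in $L^1$,
\[
p_G-p_{G_0}=\sum_i\Big\{(\bar\pi_i-\pi_i^0)f_i+\bar\pi_i\sum_{l=1}^{2m}\frac{\E H_l(A_i,B_i)}{l!}\,\partial^lf_i\Big\}.
\]
Derivatives of distinct normal densities are linearly independent. By (I), the right side therefore determines its coefficient functions. These lie in a fixed finite-dimensional space, so the $L^1$ norm of the right side is at least a constant times $\Delta$. It follows that $\Delta\lesssim\delta+\epsilon\Delta$. For small $\delta$ we conclude that
\begin{equation}\label{eq:Delta}
\Delta\lesssim\delta,\qquad\epsilon\lesssim\rho:=\delta^{1/(2m)} .
\end{equation}

\paragraph{Step 2 - Rescaling:} Fix $i$. Let $S$ and $T$ be the second-moment matrices of the coefficient vectors of $A_i/\rho$ and $B_i/\rho^2$. They are bounded by \eqref{eq:Delta}. Using pseudo-inverses of $S^{1/2}$ and $T^{1/2}$, write
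\[
A_i=\rho\,\xi^\top u,\qquad B_i=\rho^2\,\zeta^\top w,\qquad \E|\xi|^2\le q_1,\quad\E|\zeta|^2\le q_2 .
\]
All weights are at least $c_0$, so $\xi$ and $\zeta$ are bounded. Moreover,
\begin{align*}
\rho^{-2}\E H_2(A_i,B_i)&=|u|^2+\rho^{-2}\E B_i,\\
\rho^{-4}\E H_4(A_i,B_i)&=3|w|^2+6\,\E\big[(\xi^\top u)^2\zeta^\top w\big]+\E(\xi^\top u)^4 .
\end{align*}
By \eqref{eq:Delta}, there is a constant $K$ such that $(S,0)$ is $(\delta/\rho^2,K)$-admissible and $(S,T)$ is $(\delta/\rho^4,K)$-admissible. Both tolerances are at most $1$, since $m\ge2$. Proposition~\ref{prop:gamma} gives
\[
\E\lambda(A_i,B_i)^2\lesssim\rho^{2\iota}(\delta/\rho^{2\iota})^\gamma=\delta^e .
\]
Moving each group to its true atom and then correcting the weights gives $W_\lambda^2\lesssim\delta^e+\delta$. Since $e\le1$, part (a) follows.

\subsubsection{Proof of part (b)}
The $N$-point Gauss--Hermite rule is a law with $N$ atoms that has the moments of $N(0,1)$ through order $2N-1$. It is a standard source of lower bounds \citep{WY}. We perturb a product of such rules so that its third and fourth cumulants cancel the fluctuation of the variance.

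Put $\epsilon=\delta^{1/(2L)}$ and $\eta=\delta/\epsilon^2$. Choose an $(\eta,1)$-admissible pair attaining $\omega_\lambda(\eta,1)$, with $u,w,b,\Gamma_3,\Gamma_4$ as in Definition~\ref{def:adm}. For $r\in[0,1]$, $y\in\R^{q_1}$ and $z\in\R^{q_2}$, let
\[
\Phi_r(y,z)=\exp\Big\{\frac{|y|^2+|z|^2}2-\frac r4\Gamma_3(y,y,z)-\frac{r^2}8\Gamma_4(y,y,y,y)\Big\}.
\]
Consider the grid in $\R^q$ that has the $2L$ Gauss--Hermite nodes on each axis. A tensor product of Vandermonde matrices is invertible. So there are unique real weights on the grid whose moments, of order below $2L$ in each variable, equal the corresponding derivatives of $\Phi_r$ at the origin. At $r=0$ these are the product Gauss--Hermite weights, and they change by $O(r)$ uniformly in $\Gamma_3$ and $\Gamma_4$. Fix $r>0$, depending only on $L$ and $q$, such that each weight is at least half its value at $r=0$.

Let $(\xi,\zeta)$ have this law, and put
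\[
A=\epsilon\,\xi^\top u,\qquad B=\epsilon^2(r\,\zeta^\top w-b).
\]
As power series in $s$, modulo $s^{2L}$,
\begin{align*}
\E e^{As+Bs^2/2}&\equiv e^{-\epsilon^2s^2b/2}\,\Phi_r\big(\epsilon su,\ \epsilon^2s^2rw/2\big)\\
&=\exp\Big\{\frac{\epsilon^2s^2}2\big(|u|^2-b\big)+\frac{r^2\epsilon^4s^4}8\big(|w|^2-\Gamma_3(u,u,w)-\Gamma_4(u,u,u,u)\big)\Big\}.
\end{align*}
By (A.1) and (A.2), $\E H_l(A,B)=O(\epsilon^2\eta)=O(\delta)$ for $1\le l<2L$. Since $\epsilon^{2L}=\delta$, the expansion \eqref{eq:taylor} with $N=2L$ and Lemma~\ref{lem:split} give a measure $G$ with $h(p_G,p_{G_0})\lesssim\delta$.

This measure has at most $k_0-1+(2L)^q\le k$ atoms. Its weights are bounded below independently of $\delta$, so $G\in\Ok$ for small $c_0$. The unperturbed rule has mean zero and identity covariance. Comparing with it gives
\[
W_\lambda^2(G,G_0)\gtrsim\E\lambda(A,B)^2\gtrsim\epsilon^{2\iota}\,\omega_\lambda(\eta,1)\asymp\epsilon^{2\iota}\eta^\gamma=\delta^{e'} .
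\]

\subsubsection{Proof of part (c)}
Let $\Lambda\subset\R^{q_1}$ be the orthogonal complement of $\{\theta_1:\theta_1^\top\phi\text{ is constant}\}$. It has codimension at most one. Every nonzero $\lambda'\in\Lambda$ has $\gamma(\lambda')>0$. Otherwise compactness would give $S\succeq0$ with $S^{1/2}\lambda'\ne0$ and $|S^{1/2}\phi|^2$ constant. But a sum of squares of real polynomials is constant only if each polynomial is constant, and this forces $S^{1/2}\lambda'=0$.

Take $\epsilon,\eta,S,u,b$ as in part (b). Let $s_1\ge\dots\ge s_{q_1}$ be the eigenvalues of $S$, with orthonormal eigenvectors $o_j$. Applying Proposition~\ref{prop:gamma} to a basis of $\Lambda$, and then the Courant--Fischer theorem, gives $s_j\lesssim\eta^g$ for $j\ge2$, with a fixed $g>0$. Fix an integer $J\ge\max(2,1/g)$. Let $\xi_1,\dots,\xi_{q_1}$ be independent Gauss--Hermite variables, the first with $L$ atoms and the others with $J$ atoms. Put
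\[
A=\epsilon\sum_j\xi_j\sqrt{s_j}\,o_j^\top\phi,\qquad B=-\epsilon^2b .
\]
For $l<2L$, replacing all the $\xi_j$ by standard normal variables changes $\E H_l(A,B)$ by $O((\epsilon^2\eta^g)^J)=O(\delta)$. After this replacement the generating function is $\exp\{\epsilon^2s^2(|u|^2-b)/2\}$. Hence $\E H_l(A,B)=O(\delta)$ for $1\le l<2L$. Also $\E\lambda(A,B)^2=\epsilon^2\lambda^\top S\lambda$. We conclude as in part (b), now with $LJ^{q_1-1}$ new atoms. \qed

\section{Discussion}\label{sec:disc}

For experts that are linear in their parameters, one number determines how well a parameter withstands over-specification. It measures how large that parameter's share of a sum of squares can be when the sum is almost absorbed by the variance function. For monomial features it can be read off from the exponents before any data are collected, so it can guide the choice of features.

Several questions remain. For fixed $k$, Theorem~\ref{thm:fixed} brackets the exponent but in general does not determine it. Theorem~\ref{thm:all} does not cover variance contrasts, since our control of fourth moments uses a lower bound on the weights. We have also not determined what happens in Theorem~\ref{thm:all} without separation at infinity. Our lower bounds are local minimax statements, and do not exclude that a particular estimator is faster at the single point $G_0$. Finally, our lower bounds use Gaussian-like perturbations inside a linear space of functions, so experts that are nonlinear in their parameters will need other constructions.

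\appendix
\section{Remaining proofs}

\subsection{Proof of Proposition~\ref{prop:gamma}}\label{app:gamma}
If $(S,T)$ is $(\delta,K)$-admissible, then $(S/K,T/K^4)$ is $(\delta,1)$-admissible, with $b/K$, $\Gamma_3/K$ and $\Gamma_4/K^2$ in place of $b$, $\Gamma_3$ and $\Gamma_4$. So it suffices to take $K=1$.

The constraints are polynomial inequalities with real coefficients in $\delta$ and in the entries of $S^{1/2}$, $T^{1/2}$, $b$, $\Gamma_3$ and $\Gamma_4$. By the Tarski--Seidenberg theorem, $\omega_\lambda(\cdot,1)$ is semialgebraic. It is also nondecreasing and bounded. Taking $S$ and $T$ to be small multiples of $\delta I$ shows that $\omega_\lambda(\delta,1)\gtrsim\delta$. A positive semialgebraic function is asymptotic to $C\delta^\gamma$ as $\delta\downarrow0$, for some $C>0$ and some rational $\gamma$ \citep{BCR}. The two bounds force $0\le\gamma\le1$. \qed

\subsection{Proof of Proposition~\ref{prop:sep}}\label{app:sep}
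Since $X$ has a density, the algebra in Definition~\ref{def:sep} is a subalgebra of $\R[x_1,\dots,x_d]$. Choose $z\in(\R\setminus\{0\})^d$ at which no leading form of a nonzero difference $a_i^0-a_j^0$ vanishes. Choose $c\in\R^d$ with rationally independent entries, and substitute $x_r\mapsto z_r\,t\exp(c_r/t)$. A monomial $x^\alpha$ of total degree $j$ becomes $z^\alpha t^j\exp(\alpha^\top c/t)$.

The numbers $\alpha^\top c$ are distinct, and distinct exponentials are linearly independent over the Laurent polynomials. So the substitution is injective. A polynomial of total degree $j$ is sent to a series of degree at most $j$, whose coefficient of $t^j$ is the leading form evaluated at $z$. Thus elements of $\Vc$ get degree at most $D$, and each $(a_i^0-a_j^0)^2$ keeps its degree. \qed

\subsection{Proof of Theorem~\ref{thm:mono}}\label{app:mono}
Call a pair $(S,T)$, depending on $\delta$, \emph{feasible} if it is $(\delta,K)$-admissible with $K$ independent of $\delta$. Let $e_\alpha$ and $e_\beta$ denote coordinate vectors.

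\paragraph{Step 1 - A dominating pair:} If $0\preceq S'\preceq CS$, then $S'^{1/2}=MS^{1/2}$ for a matrix $M$ of operator norm at most $\sqrt C$. The same holds for $T$. This gives the following rule.
\begin{itemize}
\item[(D)] If $S'\preceq CS$ and $T'\preceq CT$, then a multilinear form of bounded norm in $S'^{1/2}\phi$ and $T'^{1/2}\psi$ is also one in $S^{1/2}\phi$ and $T^{1/2}\psi$.
\end{itemize}
In particular, a finite sum of feasible pairs is feasible.

For $z\in(0,\infty)^d$, the substitution $x_r\mapsto z_rx_r$ preserves $\Vc$ and is bounded on polynomials of bounded degree. So feasibility is preserved when $S$ and $T$ are multiplied entrywise by $\phi(z)\phi(z)^\top$ and $\psi(z)\psi(z)^\top$. Sum over finitely many $z$, chosen so that $\sum_z\phi(z)\phi(z)^\top$ and $\sum_z\psi(z)\psi(z)^\top$ are positive definite. By the Schur product theorem, the resulting matrices dominate a fixed positive multiple of the diagonal parts of $S$ and $T$.

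Apply this to the sum of the maximizing pairs for all coordinates. We obtain a feasible pair with
\begin{equation}\label{eq:dom}
S\succeq c\,\diag(\delta^{\gamma_\alpha}),\qquad T\succeq c\,\diag(\delta^{\gamma'_\beta})
\end{equation}
for some $c>0$. Conversely, every feasible pair satisfies the reverse inequalities with a larger constant, because $S\preceq q_1\diag(S)$ and $T\preceq q_2\diag(T)$. This proves the assertion about general contrasts. From now on $(S,T)$ is the pair in \eqref{eq:dom}.

\paragraph{Step 2 - The inequalities $\ge$:} The coefficient of $x^\alpha$ in $u$ is a vector of length $S_{\alpha\alpha}^{1/2}\asymp\delta^{\gamma_\alpha/2}$. Likewise the coefficient of $x^\beta$ in $w$ has length of order $\delta^{\gamma'_\beta/2}$. If $2\alpha\notin\Bc$, the coefficient of $x^{2\alpha}$ in (A.1) gives
\[
\delta^{\gamma_\alpha}\lesssim\delta+\sum_{\alpha_1+\alpha_2=2\alpha,\ \alpha_1\ne\alpha_2}\delta^{(\gamma_{\alpha_1}+\gamma_{\alpha_2})/2}.
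\]
This is the inequality $\ge$ in \eqref{eq:bell1}. The coefficient of $x^{2\beta}$ in (A.2) gives $\ge$ in \eqref{eq:bell2} in the same way. Its three inner minima come from the off-diagonal terms of $|w|^2$, from $\Gamma_3$ and from $\Gamma_4$.

\paragraph{Step 3 - The inequalities $\le$:} All exponents are at most $1$. If $2\alpha\in\Bc$, then $(e_\alpha e_\alpha^\top,0)$ is feasible, so $\gamma_\alpha=0$. Next let $\alpha_1+\alpha_2=2\alpha$ with $\alpha_1\ne\alpha_2$, and put $g=(\gamma_{\alpha_1}+\gamma_{\alpha_2})/2$. For a small constant $c'>0$, the matrix
\[
S'=S+c'\delta^g\big(2e_\alpha e_\alpha^\top-e_{\alpha_1}e_{\alpha_2}^\top-e_{\alpha_2}e_{\alpha_1}^\top\big)
\]
satisfies $\phi^\top S'\phi=\phi^\top S\phi$. By \eqref{eq:dom}, it also satisfies $S'\succeq S/2+2c'\delta^ge_\alpha e_\alpha^\top$. By (D) the pair $(S',T)$ is feasible, and so $\gamma_\alpha\le g$. The same modification of $T$ handles the first inner minimum in \eqref{eq:bell2}.

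Now let $g$ be a term in one of the last two minima of \eqref{eq:bell2}. By \eqref{eq:dom} and (D), each $\delta^{\gamma_{\alpha_i}/2}x^{\alpha_i}$ is a linear form of bounded norm in $u$, and $\delta^{\gamma'_{\beta_1}/2}x^{\beta_1}$ is one in $w$. Hence $\delta^gx^{2\beta}$ is a form of one of the two types allowed in (A.2). The pair $(S,T+\delta^ge_\beta e_\beta^\top)$ is therefore feasible, and $\gamma'_\beta\le g$.

\paragraph{Step 4 - Uniqueness:} Suppose that $\gamma$ and $\tilde\gamma$ solve \eqref{eq:bell1} and that $\mu=\max_\alpha(\gamma_\alpha-\tilde\gamma_\alpha)>0$. Take a maximizer $\alpha$ of largest Euclidean norm. Then $2\alpha\notin\Bc$ and $\tilde\gamma_\alpha<1$. So $\tilde\gamma_\alpha$ equals the average of $\tilde\gamma$ over some bet, while $\gamma_\alpha$ is at most the average of $\gamma$ over that bet. Both outcomes of the bet are then maximizers. One of them has larger norm than $\alpha$, which is a contradiction.

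The same argument applies to \eqref{eq:bell2}. The two additional cases, in which $\tilde\gamma'_\beta$ is attained in the second or third inner minimum, give $\mu\le\mu/2$ and $\mu\le0$.

Finally, each bet raises the expected squared norm of the fortune by at least $1$. So the game ends almost surely under any strategy. Conditioning on the first bet shows that the smallest ruin probability solves \eqref{eq:bell1}, and hence equals $\gamma_\alpha$. \qed

\section{Convergence rate of density estimation}\label{app:density}

Here we prove Proposition~\ref{prop:rates}. The entropy bound follows the moment approach of \citet{GV}.

\paragraph{Entropy:} There is $r>0$ such that $\theta\mapsto f(y\,|\,\theta_1^\top\phi(x),\theta_2^\top\psi(x))$ extends holomorphically to the polydisc of radius $r$ around each point of $\Omega$. There it is bounded by $U(y)=Ce^{-cy^2}$, uniformly in $x$. Partition $\Omega$ into finitely many Borel pieces, each inside a cube of half-side $r/(2q)$ centered in $\Omega$. By Cauchy's estimates, the Taylor terms of total degree $l$ have total modulus at most $2^{-l}U$ on each cube.

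Truncate the expansions at degree $\lceil\log_2(1/\epsilon)\rceil$. Up to an error $\epsilon U$, the density $p_G$ is then determined by $O(\log^q(1/\epsilon))$ moments of $G$ on the pieces. In coordinates rescaled to the cubes these moments lie in $[-1,1]$. Rounding them to multiples of $\epsilon$ adds an error $O(\epsilon U)$. This gives $\exp\{O(\log^{q+1}(1/\epsilon))\}$ brackets of $L^1$ size $O(\epsilon)$, and so of Hellinger size $O(\sqrt\epsilon)$. The Hellinger bracketing entropy of $\{p_G:G\in\Pall\}$ therefore satisfies $H_B(\epsilon)\lesssim\log^{q+1}(1/\epsilon)$ for small $\epsilon$.

\paragraph{Part (a):} Theorem 1 of \citet{WS} provides universal constants $c_1,\dots,c_4>0$ with the following property. If
\[
\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}H_B^{1/2}(s/c_3)\,ds\le c_4\sqrt n\,\epsilon^2,
\]
then, outside an event of probability $4e^{-c_2n\epsilon^2}$, every density $p$ in the class with $\int(\sqrt p-\sqrt{p_G})^2\ge\epsilon^2$ has likelihood ratio below $e^{-c_1n\epsilon^2}$ against the sampling density $p_G$. The condition holds when $\epsilon$ is a large multiple of $\varepsilon_n$.

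For $G\in\Gc_n$, the MLE has likelihood at least that of $G$. So with probability at least $1-C/n$, both $p_G$ and $p_{\widehat G_n}$ are within Hellinger distance $C\varepsilon_n$ of $p_{G_0}$. The triangle inequality for $W_\lambda$ gives (a).

\paragraph{Part (b):} For $G\in\Gc_n$ and $n\ge2$, the Hellinger affinity between the $n$-fold products of $p_G$ and $p_{G_0}$ is at least $(1-1/n)^n\ge1/4$. The integral of their minimum is thus at least $1/32$. By the triangle inequality, the risks of any estimator at $G$ and at $G_0$ add up to at least $W_\lambda(G,G_0)/32$. Taking the supremum over $G\in\Gc_n$ gives (b). \qed

\end{document}
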